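\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Ai}{\mathcal{A}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Ni}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Deep Q-Learning: Vanishing Bellman Errors\\ and Arbitrary Limit Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Q-Learning is commonly monitored through the Bellman errors it incurs during training. Ramaswamy and H\"ullermeier analyzed the algorithm for state processes with several stationary distributions, and described its limits as weights whose expected update vanishes under one of them. We show that this description cannot be sharpened, even if the environment is deterministic and the network can represent the optimal Q-function exactly. For given step sizes we construct one equidistributed state sequence that works for sufficiently wide sigmoid and tanh networks of every depth. Along it, the greedy action is always optimal and the Bellman errors decay like $t^{-1}\log^3 t$, where $t$ is the sum of the step sizes. Yet the weights, started next to the exact solution, come arbitrarily close to every network that is correct at a single state. Errors of order $t^{-1}\log^{-2}t$ would force convergence, so the rate is optimal up to logarithms. With bounded weights and a unique stationary distribution, arbitrary compact connected limit sets still occur. The mechanism is a geometric phase, which we control using the Ax--Schanuel theorem.
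\end{abstract}

\section{Introduction}

A reinforcement learning agent learns from the states it encounters, in the order in which it encounters them. Deep Q-Learning \cite{mnih} fits a neural network, the Deep Q-Network (DQN), to the optimal Q-function along such a stream. As that function is unknown, progress is judged by the Bellman errors on the stream and by the behavior of the agent.

Building on Borkar \cite{borkar}, Ramaswamy and H\"ullermeier \cite{rh} analyzed the algorithm without assuming ergodicity. Their transition kernel is merely continuous and may have many stationary distributions. For bounded weights and states, their main theorem asserts convergence to a vector $\theta$ with
\begin{equation}\label{eq:rh}
\int \nabla_\theta\ell(\theta,x,a)\,\mu(dx,da)=0 .
\end{equation}
Here $\nabla_\theta\ell$ is the expected update direction, and the state marginal of $\mu$ is stationary. One may hope for more under favorable conditions. Suppose that rewards and transitions are deterministic, that training starts next to an exact solution, that the states are uniformly distributed in the long run, and that the Bellman errors tend to zero. Does anything beyond \eqref{eq:rh} follow?

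Known counterexamples do not settle this. Those of \cite{tvr,bb} use specially designed approximators, and their value errors diverge. Those of \cite{gt} concern linear models and arise from changes of the greedy policy. Closer to our question is work on continual learning. Evron et al.\ \cite{evron} showed that slowly rotating tasks cause severe forgetting in realizable linear regression, and we borrow the idea of slow motion from them. In the linear case, however, the distance to the solution never increases. Schliserman et al.\ \cite{schliserman} recently gave a nonlinear classifier with four parameters that never learns two jointly separable tasks. Near a joint solution they prove convergence, for homogeneous networks and finitely many tasks in cyclic or random order. Finally, the experiments of \cite{shumailov} show that training can be disrupted by a data order computed from the model or from a surrogate.

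\paragraph{Our contributions.}
We answer the question in the negative. In Theorem~\ref{thm:main}, a single run accumulates at \emph{every} solution of \eqref{eq:rh} with an ergodic state marginal, apart from some weights that do not affect the Q-values on the limiting states. The rewards are noiseless and exactly realizable, and the state sequence is fixed before the network, its initialization and the rewards are chosen. The result covers $\epsilon$-greedy exploration, experience replay and every discount factor below one. It also locates, up to logarithms, the rate at which Bellman errors must vanish to guarantee convergence.

The weights in Theorem~\ref{thm:main} are unbounded, so the stability assumption of \cite{rh} can fail in this benign setting. Theorem~\ref{thm:limit} shows that stability does not help either, even together with a unique stationary distribution. The limit set of the weights, other than the output biases and the weights of one auxiliary input, can be any nonempty compact connected set. In particular, the convergence assertion of \cite{rh} fails as stated.

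When the state moves slowly, the algorithm makes the smallest change of weights that keeps the current prediction correct. A closed loop of states then leaves a lasting displacement, a geometric phase in the sense of \cite{landsberg,montgomery}. We study it by an argument of Chow--Rashevskii type \cite{montgomery}. Related tools are used in \cite{marcotte} to study conservation laws of gradient flows with arbitrary labels. Our labels are fixed, and only gradients at inputs where the network is already correct are available. Identifiability and full rank on the whole input space \cite{fefferman,grohs} therefore do not suffice. We obtain the required independence from a transcendence theorem of Ax \cite{ax}.

\section{PRELIMINARIES}

\subsection{The network}
Let $\Ai$ be a set of $A\ge1$ actions. A state is a pair $x=(z,\tau)\in\Rb^k\times\Rb$. The \emph{position} $z$ will move in $S=[-1,1]^k$. The \emph{clock} $\tau$ will equal $2^{-n}$ at time $n$, and serves to make the state process time-homogeneous. The DQN has $L\ge1$ hidden layers:
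\begin{gather*}
p^1=W^1z+\beta\tau+b^1,\qquad p^l=W^lh^{l-1}+b^l\quad(2\le l\le L),\\
h^l=\sigma(p^l),\qquad Q(x,\cdot\,;\theta)=W^{L+1}h^L+c .
\end{gather*}
The activation $\sigma$ is tanh or the logistic sigmoid. Thus $\sigma'=g(\sigma)$, where $g(h)=1-h^2$ or $g(h)=h-h^2$. We allow a \emph{shared head}, in which $W^{L+1}$ is a full matrix. We also allow the \emph{separate heads} of \cite{rh}, in which layer $L$ has one group of units per action and $W^{L+1}$ is block diagonal. All parameters are trained. We write $\theta=(\phi,c,\beta)\in\Rb^d$, where $\phi\in\Rb^{d'}$ collects all $W^l$ and $b^l$.

\smallskip\noindent
\emph{Note on biases:} Hidden biases are permitted in \cite{rh}. An output bias is the outgoing weight of a unit with constant activation, which the assumptions of \cite{rh} also permit.

\subsection{Generic targets}
Fix a target vector $\theta^*$ and put $Q^*=Q(\cdot,\cdot\,;\theta^*)$. The error at position $z$ is
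\[
e(z,\theta)=Q((z,0),\cdot\,;\theta)-Q^*((z,0),\cdot)\in\Rb^A .
\]
It does not depend on $\beta$, and for each $(z,\phi)$ exactly one $c$ makes it zero.

Call a set \emph{thin} if it lies in a countable union of submanifolds of codimension at least two. Thin sets are null, and their preimages under submersions are thin. A closed thin set does not disconnect a connected open set, since a generic perturbation of a path avoids it.

A matrix $W$ with at least $A+2$ columns is \emph{spread} if, for every rational matrix $P$ with $s\le A+1$ linearly independent rows, any $A+2$ columns of $PW$ have rank $s$. The $s\times(A+2)$ matrices of lower rank have codimension $A+3-s\ge2$, so the matrices that are not spread form a thin set. We call $\theta^*$ \emph{generic} if its matrices $W^{*1},\dots,W^{*L}$ are spread and its output matrix has no zero $A\times A$ minor (shared head) or no zero trainable entry (separate heads). Almost every $\theta^*$ is generic, and genericity does not involve the biases.

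\section{DEEP Q-LEARNING}

Our environments are deterministic. Given a continuous map $F$ on $\Rb^{k+1}$ and a discount factor $\alpha\in[0,1)$, set
\begin{equation}\label{eq:env}
x_{n+1}=F(x_n),\qquad r(x,a)=Q^*(x,a)-\alpha\max_{a'}Q^*(F(x),a').
\end{equation}
The bounded function $Q^*$ solves the Bellman equation, so it is the optimal Q-function.

The action $a_n$ is uniformly random with probability $\epsilon$, and otherwise maximizes $Q(x_n,\cdot\,;\theta_n)$. A mini-batch $I_n$ of fixed size $\hat H$ is drawn uniformly, with fresh randomness, from the replay buffer $\{n-H+1,\dots,n\}$. The update is
\begin{equation}\label{eq:dql}
\begin{split}
\theta_{n+1}&=\theta_n+\frac{\gamma_n}{\hat H}\sum_{i\in I_n}\Delta_{n,i}\,\nabla_\theta Q(x_i,a_i;\theta_n),\\
\Delta_{n,i}&=r(x_i,a_i)+\alpha\max_{a'}Q(x_{i+1},a';\theta_n)-Q(x_i,a_i;\theta_n).
\end{split}
\end{equation}
This is the algorithm of \cite{rh}, and $H=\hat H=1$ means no replay. We put $\Delta_n=\max_{i\in I_n}|\Delta_{n,i}|$ and $t_n=\sum_{i<n}\gamma_i$. We say that \emph{learning starts at time $N$} if the weights are frozen until then. Starting late amounts to filling the buffer first and using a tail of the step size sequence.

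\subsection{Assumptions}
The assumptions of \cite{rh} are the following.
\begin{itemize}[nosep]
\item[(A1)] The $\gamma_n>0$ decrease, $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.
\item[(A2)] Almost surely, (a) the weights and (b) the states are bounded.
\item[(A3)] The transition kernel is weakly continuous in the state.
\item[(A4)] The activations are bounded and $C^2$.
\item[(A5)] The reward is continuous.
\end{itemize}
We assume (A1) throughout. Conditions (A2)(b) and (A3)--(A5) will hold by construction. An \emph{instance} is a choice of architecture, $\theta^*$, $\alpha$, $\epsilon$, $H$ and $\hat H$ such that:
\begin{itemize}[nosep]
\item[(B1)] $k\ge A+2$, and each hidden layer, and each separate head, has at least $5A+4$ units.
\item[(B2)] $\theta^*$ is generic.
\item[(B3)] One action $a^*$ is the unique maximizer of $Q^*$ throughout $S\times\{0\}$.
\item[(B4)] $\epsilon>0$, and $\pi_*=1-\epsilon+\epsilon/A$ satisfies $4\pi_*(1-\alpha)>(1-\pi_*)\alpha^2$.
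\end{itemize}
Condition (B3) is met by raising one output bias of $\theta^*$. Condition (B4) holds for all small $\epsilon$, for example for $\alpha=0.99$ and $\epsilon=0.01$. Small exploration plays a similar stabilizing role in \cite{meyn}. Both conditions are automatic if $A=1$.

\subsection{Properties of the update}

\begin{lemma}\label{lem:sum}
If the states are bounded and $\sum\gamma_n\Delta_n<\infty$, then $\theta_n$ converges. This applies whenever $\Delta_n=O(t_n^{-1}\log^{-2}t_n)$.
\end{lemma}
\begin{proof}
The derivatives of $Q$ with respect to the output layer are bounded, so its parameters converge. The derivatives with respect to any other layer are bounded once the weights of all later layers are. Backward induction gives the first claim, and comparison with an integral gives the second.
\end{proof}

Let $\tilde a_n$ be the action that would be played at time $n$ if $a^*$ were greedy. These actions are independent with a common law $\pi$. Writing $\one_a$ for a coordinate vector, put
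\[
B_n=\frac1{\hat H}\sum_{i\in I_n}\one_{\tilde a_i}(\one_{\tilde a_i}-\alpha\one_{a^*})^\top,\qquad B=\mathbb E B_n,\qquad \Xi_n=\sum_{i\ge n}\gamma_i(B_i-B).
\]
Completing squares gives
\[
e^\top Be=\sum_{a\ne a^*}\pi_a\Big(e_a-\frac\alpha2e_{a^*}\Big)^2+\Big(\pi_*(1-\alpha)-\frac{(1-\pi_*)\alpha^2}4\Big)e_{a^*}^2 .
\]
By (B4), $e^\top Be\ge\lambda|e|^2$ for some $\lambda\in(0,1]$. The $B_n$ are bounded, and independent within each residue class modulo $H$. By Kolmogorov's inequality, the series $\Xi_n$ converges almost surely and
\begin{equation}\label{eq:noise}
\mathbb P\Big(\sup_{n\ge N}\|\Xi_n\|>\kappa\Big)\le C_{A,H}\,\kappa^{-2}\sum_{n\ge N}\gamma_n^2 .
\end{equation}
If $A=1$, then $\Xi_n=0$.

Let $J=\partial_\theta e$, $M=JJ^\top$ and $J^+=J^\top M^{-1}$. Because of the output biases, $M\succeq I$ and $\|J^+\|\le1$. While the state rests at the origin and $a^*$ is greedy, the mean flow is
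\begin{equation}\label{eq:rest}
\dot\theta=-J(0,\theta)^\top B\,e(0,\theta).
\end{equation}
Put $\mathcal Z=\{\theta:e(0,\theta)=0\}$. Let $\mathcal O$ be the set of $\theta$ from which \eqref{eq:rest} converges to a point $\Pi(\theta)\in\mathcal Z$, with $a^*$ remaining the unique greedy action at the origin.

\begin{lemma}\label{lem:rest}
The set $\mathcal O$ is open and contains $\mathcal Z$, hence $\theta^*$. If $A=1$, then $\mathcal O=\Rb^d$. The convergence is locally uniform, and $\Pi:\mathcal O\to\mathcal Z$ is a submersion.
\end{lemma}
The proof is in Appendix~\ref{app:proofs}.

\section{ASYMPTOTIC ANALYSIS}

For a Lipschitz path $z=\chi(s)$ in $S$, consider the equation
\begin{equation}\label{eq:transport}
\dot\theta=Y(z,\theta)\,\dot z,\qquad Y=-J^+\partial_ze .
\end{equation}
We call its solution map $T_\chi$ the \emph{transport} along $\chi$. We first determine where transport can take the weights, and then show that \eqref{eq:dql} follows it.

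\begin{lemma}\label{lem:transport}
The transport is a diffeomorphism of $\Rb^d$, and its inverse is the transport along the reversed path. It conserves $e$ and $\beta$. On bounded sets, it is bounded and Lipschitz, uniformly over paths of bounded length. For paths with a common origin, it depends continuously on $\chi$ in the norm $\int|\dot\chi|$.
\end{lemma}
\begin{proof}
We have $\partial_zQ=(\partial_{b^1}Q)W^1=J\iota W^1$, where $\iota$ embeds the coordinates $b^1$ in $\Rb^d$. Since $J^+J$ is an orthogonal projection,
\[
\|Y(z,\theta)\|\le\|W^1\|+\sup_{S\times\{0\}}\|\partial_zQ^*\| .
\]
Thus $Y$ is smooth and of linear growth. Solutions are global and unique, and Gronwall's inequality gives the bounds and the continuity. Finally, $\partial_ze+JY=0$ and $\partial_\beta e=0$.
\end{proof}

In the next two lemmas we omit the inactive coordinates $\beta$. We identify $S\times\Rb^{d'}$ with the manifold $\{(z,\theta):e(z,\theta)=0\}$ by solving for $c$. A Lipschitz path in this manifold is \emph{horizontal} if it solves \eqref{eq:transport}. Differentiating $e=0$ shows that this holds exactly when $\dot\theta$ lies in the range of $J^\top$.

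Suppose that $z$ is interior to $S$ and that $\partial_ze(z,\theta)$ has rank $A$. Near $z$, the \emph{agreement set} $Z=\{z':e(z',\theta)=0\}$ is then an analytic manifold of dimension $k-A$. We call $(z,\phi)$ \emph{regular} if, in addition, the gradients $\nabla_\theta Q((z',0),a;\theta)$ span the $(\phi,c)$-space as $a$ ranges over $\Ai$ and $z'$ over any neighborhood of $z$ in $Z$. Let $\Ri$ be the set of regular points. A \emph{wall} is a hyperplane on which one trainable entry of $W^{L+1}$ vanishes.

\begin{lemma}\label{lem:regular}
In $\operatorname{int}S\times\Rb^{d'}$, the complement of $\Ri$ lies in the union of the walls and a thin set. The same holds within each slice $\{z\}\times\Rb^{d'}$.
\end{lemma}
This is where the nonlinearity of the network enters. The proof is in Appendix~\ref{app:ax}.

\begin{lemma}\label{lem:connect}
The set $\Ri$ is open. If $U\subset\operatorname{int}S\times\Rb^{d'}$ is open and connected, then any two points of $\Ri\cap U$ are joined by a horizontal path in $U$.
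\end{lemma}
\begin{proof}
Call two points equivalent if a horizontal path in $U$ joins them. Where $\partial_ze$ has rank $A$, the implicit function theorem gives analytic coordinates $(\zeta,\theta)$ on $\{e=0\}$. Here $\zeta$ consists of $k-A$ entries of $z$, and the coordinates range over a small product of balls. Two kinds of path are horizontal: those that change only $\zeta$, and those that fix $\zeta$ and follow, forwards or backwards, a field
\[
X_{\zeta,a}(\theta)=(\nabla_\theta Q)\big((z(\zeta,\theta),0),a;\theta\big).
\]
At a regular point, finitely many of these fields form a basis. They remain a basis for nearby $\theta$, and by analyticity in $\zeta$ every open set of values of $\zeta$ gives the same span. Hence $\Ri$ is open. By the inverse function theorem, compositions of the flows of these fields reach all nearby $\theta$. So each regular point of $U$ is equivalent to all points near it.

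The walls cut any ball in $U$ into convex chambers. By Lemma~\ref{lem:regular}, the regular points of a chamber form a connected set, so they are all equivalent. Suppose that two chambers share a facet in the wall $W^{L+1}_{ai}=0$. At almost every point of this facet we have $h^L_i\ne0$, and $\partial_ze$ has rank $A$ by Lemma~\ref{lem:thin} below. There the field $X_{\zeta,a}$ crosses the wall, because its $W^{L+1}_{ai}$-component is $h^L_i$. Its flow maps an open subset of one chamber onto an open subset of the other. As $\Ri$ is open and dense, it maps some regular point to a regular point.

All regular points of the ball are therefore equivalent. Any two points of $U$ are linked by a chain of overlapping balls, and each overlap contains regular points.
\end{proof}

We return to the algorithm. Let $\Gamma:[0,\infty)\to S$ be $1$-Lipschitz, let $s_n$ be nondecreasing, and suppose that $x_n=(z_n,2^{-n})$ with $z_n=\Gamma(s_n)$. Let $T_n$ be the transport along $\Gamma|_{[0,s_n]}$, and let $v_n$ satisfy
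\begin{equation}\label{eq:speed}
s_{n+1}-s_n\le\gamma_nv_n,\qquad |x_i-(z_n,0)|\le v_n\quad(n-H<i\le n+1).
\end{equation}
With $e_n$, $J_n$ and $M_n$ evaluated at $(z_n,\theta_n)$, define
\[
V_n=e_n^\top(M_n^{-1}-2\Xi_n)\,e_n,\qquad \vartheta_n=T_n^{-1}(\theta_n-J_n^+e_n).
\]
The first quantity is a perturbed Lyapunov function in the sense of \cite{ky}. The second would be constant if the weights followed the transport with zero error. The point of the next lemma is that its increments are \emph{quadratic} in the error and the speed.

Let $\mathcal I_j$ be the class of instances with $d,H,|\theta^*|\le j$ for which $\lambda$ and the gap in (B3) are at least $1/j$. Every instance belongs to $\mathcal I_j$ for all large $j$.

\begin{lemma}\label{lem:track}
Given $j$, $R$ and $\ell$, every sufficiently large $C$ has the following property for all instances in $\mathcal I_j$. Suppose that $|\vartheta_n|\le R$, that $T_n$ equals the transport along some path of length at most $\ell$, that $a_i=\tilde a_i$ for $n-H<i\le n$, and that
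\[
\max\{|e_n|,\ v_n,\ \gamma_n,\ \|\Xi_n\|,\ \|\Xi_{n+1}\|\}\le1/C .
\]
Then $a^*$ is the unique greedy action at time $n+1$, and
\begin{align}
&\Delta_n\le2|e_n|+Cv_n,\qquad |e_i|^2/C\le V_i\le2|e_i|^2\quad(i=n,n+1),\label{eq:t1}\\
&V_{n+1}\le(1-\lambda\gamma_n/2)V_n+C\gamma_nv_n^2,\label{eq:t2}\\
&|\vartheta_{n+1}-\vartheta_n|\le C\gamma_n(V_n+v_n^2).\label{eq:t3}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:proofs}.

Let $\mathcal G$ be the set of $\theta\in\mathcal O$ for which the component $\phi$ of $\Pi(\theta)$ satisfies $(0,\phi)\in\Ri$. By Lemmas~\ref{lem:rest}, \ref{lem:regular} and~\ref{lem:connect}, $\mathcal G$ is open and has full measure in $\mathcal O$. \emph{It contains almost every vector near $\theta^*$, and almost every vector in $\Rb^d$ if $A=1$.} We can now state the main result.

\begin{theorem}\label{thm:main}
Fix $k\ge3$ and step sizes satisfying (A1). There are a continuous map $F$, an orbit $x_n=(z_n,2^{-n})$ of $F$ with $z_n\in S$, and times $n_1<n_2<\cdots$ with the following properties.
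\begin{enumerate}[label=(\alph*)]
\item The stationary distributions are exactly the probability measures on $S\times\{0\}$. The occupation measures $t_n^{-1}\sum_{i<n}\gamma_i\delta_{z_i}$ converge weakly to the uniform distribution on $S$.
\item Take any instance, any compact $K\subset\mathcal G$ and any sufficiently large $j$. Let learning start at time $n_j$ from a point of $K$. Then, with probability at least $1-2^{-j}$, and surely if $A=1$:
\begin{enumerate}[label=(\roman*)]
\item the greedy action at $x_n$ is optimal for all $n\ge n_j$;
\item $\Delta_n\le t_n^{-1}\log^3t_n$ for all large $n$;
\item $\beta_n$ converges, and the limit points of $(z_n,\phi_n,c_n)$ are exactly the triples with $z\in S$ and $e(z,\theta)=0$. In particular, $\{\phi_n\}$ is dense in $\Rb^{d'}$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the state sequence.}
Among the Lipschitz paths $[0,1]\to S$ starting at $0$, choose a sequence $\chi_1,\chi_2,\dots$ that is dense in the norm $\int|\dot\chi|$. An \emph{excursion} follows a path from $0$ at speed at most one, rests at its end for at least one unit, and retraces it.

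The loop $\Gamma_j$ begins with a unit rest at $0$. It then makes excursions along $\chi_1,\dots,\chi_j$, and along segments to the centers of the $j^k$ congruent subcubes of $S$. The rests at these centers are equally long, and fill at least a fraction $1-1/j$ of the duration $\ell_j$ of the loop. The occupation measure of $\Gamma_j$ thus tends to the uniform distribution. By Lemma~\ref{lem:transport}, the transport along the whole of $\Gamma_j$ is the identity.

Let $\Gamma$ rest at $0$ until $\bar s_1$, and let it run through a whole number of copies of $\Gamma_j$ during \emph{stage} $j$, the interval $[\bar s_j,\bar s_{j+1})$. Put
\[
s_n=\log^2\max(t_n,1),\qquad z_n=\Gamma(s_n),\qquad v_n=2t_n^{-1}\log t_n ,
\]
and let $n_j$ be the first $n$ with $s_n\ge\bar s_j$. For fixed $H$, condition \eqref{eq:speed} holds for all large $n$, whatever the $\bar s_j$ are. Indeed, $v_n$ is the eventually decreasing derivative of $\log^2t$ at $t_n$, and $H\gamma_{n-H}v_{n-H}+2^{H-n}=o(v_n)$.

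Let $C_j\ge j$ be a constant of Lemma~\ref{lem:track} for $\mathcal I_j$, $R=j$ and $\ell=\ell_j$. Using \eqref{eq:noise}, choose $\bar s_j\ge j^2\ell_j^2$ recursively so large that, for all $n\ge n_j$ and all instances in $\mathcal I_j$, condition \eqref{eq:speed} holds and
\begin{equation}\label{eq:stage}
C_j\le\log t_n,\qquad \gamma_n,v_n\le\frac1{C_j},\qquad \mathbb P\Big(\sup_{i\ge n_j}\|\Xi_i\|>\frac1{C_j}\Big)\le2^{-j-1}.
\end{equation}

\emph{Step 2: proof of (a).}
Define $D(2^{-n})=z_{n+1}-z_n$ and interpolate linearly, with $D=0$ on $(-\infty,0]$ and $D$ constant on $[1,\infty)$. Then $D$ is continuous, since $z_{n+1}-z_n\to0$. Let
\[
F(z,\tau)=\big(\operatorname{pr}_S(z+D(\tau)),\ \tau/2\big),
\]
where $\operatorname{pr}_S$ is the nearest-point projection. The sequence $x_n$ is an orbit of $F$. Every stationary distribution is carried by $S\times\{0\}$, and $F$ fixes this set pointwise.

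In terms of the parameter $s$, time is $t=\exp\sqrt s$. Across one loop of stage $j$, both $t$ and $dt/ds$ change by a factor $1+O(\ell_j/\sqrt{\bar s_j})=1+O(1/j)$. The time-weighted occupation measures of single loops therefore tend to the uniform distribution, and an unfinished last loop is negligible. Replacing the time integral by a sum costs $o(1)$, because $s_{n+1}-s_n\to0$.

\emph{Step 3: the initial rest.}
Fix an instance and $K$. We work on the event that $\sup_{n\ge n_i}\|\Xi_n\|\le1/C_i$ for all $i\ge j$. For large $j$ it has probability at least $1-2^{-j}$, and it is sure if $A=1$.

Choose $\eta>0$ such that $(0,\phi)\in\Ri$ throughout the closed $\eta$-neighborhood of $\Pi(K)$. Let $C_0$ be a constant of Lemma~\ref{lem:track} for this instance, for a ball containing this neighborhood, and for $\ell=0$. Below we first fix a small $\rho>0$, depending on $\eta$, $C_0$ and $\lambda$, and then take $j$ large.

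By Lemma~\ref{lem:rest} there is a time $t_*$ after which all solutions of \eqref{eq:rest} from $K$ satisfy $|e|\le\rho/2$ and $\dist(\theta,\Pi(K))\le\rho/2$. Let $n'$ be the first index with $t_{n'}\ge t_{n_j}+t_*$. The rest that opens stage $j$ lasts for a time of order $t_{n_j}/\log t_{n_j}$. Hence it contains $n'$, and
\begin{equation}\label{eq:long}
t_n-t_{n'}\ge\sqrt{t_n}\quad\text{for all $n$ after this rest.}
\end{equation}
The solutions from $K$ up to time $t_*+1$ have a compact neighborhood on which $a^*$ is strictly greedy at the origin. While $\theta_n$ stays in it, all buffered actions equal $\tilde a_i$, and
\[
\theta_{n+1}-\theta_n=-\gamma_nJ_n^\top Be_n-J_n^\top(\Xi_n-\Xi_{n+1})e_n+O(\gamma_nv_n).
\]
By summation by parts, the partial sums of the middle term on $[n_j,n']$ are $O(1/C_j)$. Gronwall's inequality shows that the iterates follow \eqref{eq:rest} up to $n'$, with an error that tends to zero as $j\to\infty$. For large $j$ we obtain
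\[
|e_{n'}|\le\rho,\qquad V_{n'}\le2\rho^2,\qquad \dist(\vartheta_{n'},\Pi(K))\le2\rho .
\]

\emph{Step 4: all later times.}
Let $C(n)=C_0$ during the initial rest, and afterwards let $C(n)=C_i$ in stage $i$. For large $j$ we have $C_0\le C_j$, so $C(n)\le\log t_n$. For $n\ge n'$ put
\[
\overline V_n=2\rho^2\exp\big(-\lambda(t_n-t_{n'})/2\big)+t_n^{-2}\log^4t_n .
\]
For small $\rho$ and then large $j$, we have
\begin{gather}
(1-\lambda\gamma_n/2)\overline V_n+C(n)\gamma_nv_n^2\le\overline V_{n+1},\label{eq:i1}\\
C(n)\,C(n+1)^2\,\overline V_{n+1}\le1,\qquad
2\rho+\sum_{n\ge n'}C(n)\gamma_n(\overline V_n+v_n^2)\le\eta .\label{eq:i2}
\end{gather}
To see \eqref{eq:i1}, note that the second term of $\overline V_n$ loses at most a fraction $2\gamma_n/t_n$ in one step, and that $C(n)v_n^2$ is at most $4/\log t_n$ times this term. In \eqref{eq:i2}, the first term of $\overline V_n$ contributes $O(\rho^2)$ during the rest, with a constant depending only on $C_0$ and $\lambda$. Afterwards it is smaller than the second term, by \eqref{eq:long}. All remaining contributions tend to zero as $j\to\infty$, since $\sum\gamma_nt_n^{-2}\log^5t_n<\infty$.

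We now apply Lemma~\ref{lem:track} inductively, with constant $C(n)$. In stage $i$, the map $T_n$ is the transport along an initial piece of $\Gamma_i$, so the length condition holds. By \eqref{eq:t2} and \eqref{eq:i1}, the bound $V_n\le\overline V_n$ propagates. By \eqref{eq:t1}, \eqref{eq:t3} and \eqref{eq:i2}, so do the bounds $|e_n|\le1/C(n)$ and $\dist(\vartheta_n,\Pi(K))\le\eta$. The lemma itself gives $a_{n+1}=\tilde a_{n+1}$, and \eqref{eq:stage} supplies its other hypotheses.

This proves (i), as $a^*$ is optimal at $x_n$ for large $n$. We also get $|e_n|^2\le2t_n^{-2}\log^5t_n$ for large $n$, so (ii) follows from \eqref{eq:t1}. Moreover, $\vartheta_n$ converges to some $\vartheta_\infty$ whose component $\phi_\infty$ satisfies $(0,\phi_\infty)\in\Ri$.

\emph{Step 5: the limit set.}
The $\beta$-component of $\vartheta_n$ is $\beta_n$, which therefore converges. For each $i$, infinitely many $s_n$ fall in a rest at the end of $\chi_i$. Along these indices,
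\[
z_n=\chi_i(1),\qquad \theta_n=T_{\chi_i}\vartheta_n+J_n^+e_n\longrightarrow T_{\chi_i}\vartheta_\infty .
\]
By Lemma~\ref{lem:connect}, horizontal paths from $(0,\phi_\infty)$ reach every point of the dense set $\Ri$. By Lemma~\ref{lem:transport}, the endpoints of those lying over the $\chi_i$ are dense as well. So every point of $S\times\Rb^{d'}$ is a limit point of $(z_n,\phi_n)$. Together with $e_n\to0$, this proves (iii).
\end{proof}

\subsection{On the implications of the result}

\emph{Condition \eqref{eq:rh} is sharp.} The ergodic stationary distributions are the point masses at $x=(z,0)$, $z\in S$. For $\mu=\delta_x\otimes\pi$, the $c$-component of \eqref{eq:rh} is the Bellman equation at the absorbing state $x$. Its only solution is $Q^*(x,\cdot)$, so \eqref{eq:rh} is equivalent to $e(z,\theta)=0$. One run accumulates at all these solutions, up to the weights $\beta$, which have no effect on $S\times\{0\}$.

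\emph{The rate is sharp.} By Lemma~\ref{lem:sum}, the factor $\log^3t_n$ in (ii) cannot be replaced by $\log^{-2}t_n$.

\emph{Flawless training does not certify a checkpoint.} Let $A\ge2$ and $a\ne a^*$. Consider a network whose output for $a$ is $\kappa$ times a strictly increasing function of the first coordinate of $z$, plus a constant, and whose other outputs are constant. Choose $c$ so that $e=0$ at a position with first coordinate $-1$. As $\kappa\to\infty$, the action $a$ becomes strictly greedy on all but a vanishing fraction of $S$. These networks are limit points, and so is $Q^*$. The fraction of $S$ on which the greedy policy of $\theta_n$ is wrong thus has lower limit $0$ and upper limit $1$. This fraction is measured under the long-run training distribution, and the agent never makes a greedy mistake.

\emph{The effect is nonlinear.} If $Q$ is linear in $\theta$, then $e=J(\theta-\theta^*)$, and horizontal paths conserve $|\theta-\theta^*|$. Bootstrapping is not needed, however: for $A=H=1$ and $\alpha=0$, iteration \eqref{eq:dql} is online gradient descent on noiseless teacher--student regression.

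\emph{Finite environments inherit the transient.} Stop the orbit at a large time, send its last state back to $x_0$, and define the rewards by \eqref{eq:env}. This gives a finite irreducible chain and leaves the run unchanged until then. With high probability, weights started arbitrarily near $\theta^*$ still reach any prescribed open set of values of $\phi$.

\section{Extension to bounded weights and a unique stationary distribution}

Under (A1)--(A5), the weights are bounded and their increments vanish, so their limit set is compact and connected. For $\phi_n$ there is no other restriction.

\begin{theorem}\label{thm:limit}
Take an instance with $A=H=1$ and a nonempty compact connected set $\mathcal C\subset\Rb^{d'}$. There are a continuous map $F$, an initial state, a starting time and initial weights, which can be taken arbitrarily close to $\theta^*$, such that:
\begin{enumerate}[label=(\alph*),nosep]
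\item (A1)--(A5) hold, and $\delta_0$ is the only stationary distribution;
\item $\Delta_n\to0$, and the limit set of $\phi_n$ is exactly $\mathcal C$.
\end{enumerate}
\end{theorem}

\begin{proof}
The run is deterministic and depends on $F$ only through $x_n=(z_n,2^{-n})$. We may therefore construct $z_n$ first.

Let $\chi:[0,\ell]\to S$ be a $1$-Lipschitz loop at $0$, and let $\theta^-\in\mathcal Z$. Suppose that from time $N$ on we have $z_n=\chi(s_n)$, where $s_n=\min\{\ell,v(t_n-t_N)\}$. Let $T_n$ refer to $\chi$. For large $N$, condition \eqref{eq:speed} holds with $v_n=v+2^{-n}$ while $s_n<\ell$, and with $v_n=2^{-n}$ afterwards. Hence $\sum_{n\ge N}\gamma_nv_n^2=O(v+4^{-N})$. As long as Lemma~\ref{lem:track} applies, summing \eqref{eq:t2} and \eqref{eq:t3} gives
\[
\sup_nV_n+\sum_n\gamma_nV_n+\sum_n|\vartheta_{n+1}-\vartheta_n|=O\big(|\theta_N-\theta^-|^2+v+4^{-N}\big).
\]
If the right side is small, the lemma applies forever. Then $V_n\to0$ by \eqref{eq:t2}, and $\theta_n$ converges to a point of $\mathcal Z$. Moreover, $\sup_{n\ge N}(|e_n|+|\theta_n-T_n\theta^-|)$ is as small as we wish. We call this supremum the \emph{tracking error}.

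Let $U_0=\operatorname{int}S\times\Rb^{d'}$, and for $j\ge1$ let
\[
U_j=\{|z|<1/j\}\times\{\dist(\phi,\mathcal C)<1/j\}.
\]
These sets are open and connected. Choose initial weights $\theta^0\in\mathcal Z$ near $\theta^*$ with $(0,\phi^0)\in\Ri$.

Suppose that $\theta^j\in\mathcal Z$ satisfies $(0,\phi^j)\in\Ri\cap U_j$. If $j\ge1$, suppose also that the weights would converge to $\theta^j$ were the position to stay at $0$. By Lemmas~\ref{lem:regular} and~\ref{lem:connect}, some horizontal path in $U_j$ starts at $(0,\phi^j)$, passes within $2^{-j}$ of every point of $\{0\}\times\mathcal C$, and ends at a point of $\Ri\cap U_{j+1}$ with $z=0$. Wait long enough, or for $j=0$ start late enough, and then traverse its projection to $S$ slowly. Make the tracking error at most $2^{-j}$, and so small that the new limit $\theta^{j+1}$ satisfies $(0,\phi^{j+1})\in\Ri\cap U_{j+1}$. Each round begins after the previous loop has ended, so the rounds define one sequence $z_n$.

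By construction $z_n\to0$, $e_n\to0$, and $\beta_n$ converges. Also $\dist(\phi_n,\mathcal C)\to0$, and every point of $\mathcal C$ is a limit point. Consequently $c_n$ is bounded and $\Delta_n\to0$.

Finally, interpolate $D(2^{-n})=z_{n+1}$ continuously, with $D=0$ on $(-\infty,0]$, and put $F(z,\tau)=(D(\tau),\tau/2)$. Every orbit of $F$ tends to the origin, which proves (a).
\end{proof}

Any $\mathcal C$ with more than one point contradicts the convergence asserted in \cite[Theorem~1]{rh}. Condition \eqref{eq:rh} holds here at every limit point, and every limit of the time-shifted weight trajectories is constant. The motion takes place on longer time scales than the finite windows that the ODE method examines.

\section{CONCLUSION}

Without a quantitative recurrence assumption on the states, vanishing Bellman errors guarantee only that the network is correct where the agent currently is. Exact realizability, initialization near the solution, uniform long-run coverage and a replay buffer of fixed size do not improve on this.

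Our environments are worst-case constructions, and we give no bound on the time that the drift requires. The results concern smooth squashing activations, generic targets and sufficiently small initial step sizes. For several actions, they also require initial weights in $\mathcal O$. ReLU networks and growing replay buffers are not covered.

\appendix
\section{Appendix: Technical lemmas supporting Lemma~\ref{lem:regular}}\label{app:ax}

Throughout this appendix $\tau=0$. Call $\phi$ \emph{admissible} if $W^2,\dots,W^L$ and the stacked matrix $\binom{W^1}{W^{*1}}$ are spread.

\begin{lemma}\label{lem:thin}
The points $(z,\phi)$ at which $\phi$ is not admissible, or $\partial_ze$ has rank less than $A$, form a thin set. The same holds with $z$ fixed.
\end{lemma}
\begin{proof}
For admissibility, only the stacked matrix needs an argument. Fix a rational matrix $(P_1,P_2)$ with $s\le A+1$ independent rows, and fix $A+2$ columns. After row operations, the first $s_1$ rows of $P_1$ are independent and the others vanish. On the chosen columns, the last $s-s_1$ rows of $P_1W^1+P_2W^{*1}$ are fixed and independent, because $W^{*1}$ is spread. If $s_1=0$, the rank is always $s$. Otherwise the first $s_1$ rows, taken modulo the last ones, form an $s_1\times(A+2-s+s_1)$ matrix that is a surjective affine function of $W^1$. It loses rank in codimension $A+3-s\ge2$. There are only countably many choices to consider.

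For the rank condition, use the preactivations $p^l$ as coordinates in place of the biases $b^l$. Let $D^l=\operatorname{diag}\sigma'(p^l)$, which is invertible. Then
\[
\partial_ze=N^1W^1-\partial_zQ^*,\qquad N^L=W^{L+1}D^L,\qquad N^{l-1}=N^lW^lD^{l-1},
\]
and $N^l$ does not depend on $W^l$. By (B1), $N^L$ has rank $A$ outside a thin set. Where $N^l$ has rank $A$, the map $W^l\mapsto N^lW^l$ is onto a space of matrices with $A$ rows and at least $A+2$ columns. Those of lower rank form a thin set, and so does any translate of them. Downward induction on $l$ completes the proof, whether or not $z$ is fixed.
\end{proof}

We use Ax's theorem in the following form.

\medskip\noindent
\textbf{[Theorem 3 of \cite{ax}]} \emph{Let $f_1,\dots,f_q$ be real-analytic functions on a ball, such that no nontrivial rational combination of them is constant. Then the transcendence degree of $\Rb(f_1,\dots,f_q,\exp f_1,\dots,\exp f_q)$ over $\Rb$ is at least $q$ plus the generic rank of the Jacobian of $(f_1,\dots,f_q)$.}

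\begin{lemma}\label{lem:indep}
Let $\phi$ be admissible. Let $Z\subset\Rb^k$ be an analytic submanifold of dimension $k-A$, parametrized by a ball, on which $e(\cdot,\theta)=0$. Then the coordinates of $z$ and the hidden units of the network $\theta$, restricted to $Z$, are algebraically independent over $\Rb$.
\end{lemma}
\begin{proof}
All functions are restricted to $Z$. List the hidden units of \emph{both} networks, $\theta$ and $\theta^*$, layer by layer as $h_i=\sigma(p_i)$ for $1\le i\le N$, and put $y=(z,h)$. Then $p_i=\omega_i\cdot y+b_i$, where the real vector $\omega_i$ is supported on the inputs of unit $i$. Since $e=0$, the vector $Ey$ is constant, where the $A$ rows of $E$ carry $W^{L+1}$ and $-W^{*L+1}$ in the positions of the two last hidden layers.

Let $\Fb=\Rb(y)$, a field of meromorphic functions on $Z$, and let $\mathrm d$ denote the K\"ahler differential of $\Fb$ over $\Rb$. Recall that the differentials of a family of elements span an $\Fb$-space whose dimension is the transcendence degree of the family. For $n\le N$ define
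\begin{align*}
\Ni_n&=\{\xi\in\Fb^{k+N}\text{ supported on }z,h_1,\dots,h_n:\ \xi\cdot\mathrm dy=0\},\\
\Lambda_n&=\{\nu\in\mathbb Q^n:\ \textstyle\sum_i\nu_ip_i\text{ is constant}\}.
\end{align*}

\emph{Step 1: there are few relations.} We claim that
\begin{equation}\label{eq:ax}
\dim\Ni_n\le\dim\Lambda_n+A .
\end{equation}
Choose $n-\dim\Lambda_n$ of the functions $p_1,\dots,p_n$ that are rationally independent modulo constants. Add coordinates of $z$, say $s$ of them, each raising the rank of the Jacobian, until that rank is $k-A$. The enlarged family is still independent modulo constants. Its members lie in $\Rb(z,h_1,\dots,h_n)$, and each $\exp p_i$ is algebraic over $\Rb(h_i)$. The exponentials of the added coordinates raise the transcendence degree by at most $s$. By Ax's theorem, $z,h_1,\dots,h_n$ have transcendence degree at least $n-\dim\Lambda_n+k-A$. This is \eqref{eq:ax}.

\emph{Step 2: $\Lambda_N=0$.} Suppose otherwise. Since $\dim\Lambda_n$ grows in steps of at most one, we can choose $n$ such that either $\dim\Lambda_n=A+1$, or $n=N$ and $1\le\dim\Lambda_n\le A$. Write $\Fb\Lambda_n$ for the $\Fb$-span of $\Lambda_n$. We exhibit two subspaces of $\Ni_n$.

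We have $\exp(2p_i)=(1+h_i)/(1-h_i)$ for tanh, and $\exp p_i=h_i/(1-h_i)$ for the sigmoid. For an integer vector $\nu\in\Lambda_n$, the product of the $\nu_i$-th powers of these fractions is constant. Its logarithmic differential gives $\sum_i\nu_i\,\mathrm dh_i/g(h_i)=0$. Hence $\Ni_n$ contains the space $\Ni'$ of vectors with zero $z$-entries and with $h$-entries $\nu_i/g(h_i)$, where $\nu\in\Fb\Lambda_n$. Its dimension is $\dim\Lambda_n$.

Next, $\sum_i\nu_i\omega_i\in\Ni_n$ for every $\nu\in\Fb\Lambda_n$. Call a vector \emph{large} if it has a nonzero $z$-entry or at least $4A+3$ nonzero $h$-entries. We claim that $\sum_i\nu_i\omega_i$ is large if $\nu\ne0$. Group the units by their inputs: the two first layers form one group, and each other layer of either network forms its own. Different groups have disjoint inputs, and the weight matrix of each group is spread. On some group $\nu$ is nonzero, and there it lies in the $\Fb$-span of at most $A+1$ independent rational vectors. Ranks do not change under field extension, so $\sum_i\nu_i\omega_i$ vanishes on at most $A+1$ inputs of this group. The claim follows from (B1).

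By (B1) and (B2), every nontrivial $\Fb$-combination of the rows of $E$ has at least $4A+3$ nonzero entries in the last hidden layer of $\theta^*$. If $\dim\Lambda_n=A+1$, let $\Ni''=\{\sum_i\nu_i\omega_i:\nu\in\Fb\Lambda_n\}$. Otherwise let $\Ni''$ be spanned by the rows of $E$ and one vector $\sum_i\nu_i\omega_i$ with $0\ne\nu\in\Lambda_n$. The support of this vector is disjoint from that of $E$. In both cases, $\Ni''\subset\Ni_n$ has a basis of $A+1$ real vectors, and all its nonzero elements are large.

By \eqref{eq:ax}, there is a nonzero $\xi\in\Ni'\cap\Ni''$. Its $z$-entries vanish, so its entries $\xi_i$ are nonzero for at least $4A+3$ units $i$. For these units, $g(h_i)=\nu_i/\xi_i$ with $\nu\in\Fb\Lambda_n$. Expand $\xi$ in the real basis of $\Ni''$ and $\nu$ in a rational basis of $\Lambda_n$. This takes at most $2A+2$ coefficients, and after rescaling one of them equals $1$. All the $h_i$ in question are algebraic over the field generated by the other coefficients, so their transcendence degree is at most $2A+1$. Therefore
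\[
\dim\Ni_n\ge(4A+3)-(2A+1)=2A+2,
\]
which contradicts \eqref{eq:ax}.

\emph{Step 3: conclusion.} Now $\dim\Ni_N\le A$, so the rows of $E$ span $\Ni_N$. Each nontrivial combination of them involves a unit of $\theta^*$. The differentials of $z$ and of the units of $\theta$ are therefore linearly independent.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Discard the walls, the thin set of Lemma~\ref{lem:thin}, and the thin set on which a column of one of $W^2,\dots,W^L$ vanishes. At a remaining point, let $\dot\theta$ be a direction orthogonal to all gradients over a small piece $Z$ of the agreement set. Write $p^{L+1}=Q$ and $b^{L+1}=c$. The derivatives in the direction $\dot\theta$ satisfy $\dot p^1=\dot W^1z+\dot b^1$ and
\[
\dot p^{\,l+1}=\dot W^{l+1}h^l+\dot b^{l+1}+\sum_iW^{l+1}_{\cdot i}\,g(h^l_i)\,\dot p^{\,l}_i .
\]
They are polynomials in $z$ and the hidden units, and $\dot p^{\,l}$ does not involve $h^l$. As $\dot p^{L+1}$ vanishes on $Z$, it is the zero polynomial by Lemma~\ref{lem:indep}.

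If $\dot p^{\,l+1}$ is the zero polynomial, its coefficient of $(h^l_i)^2$ gives $W^{l+1}_{\cdot i}\dot p^{\,l}_i=0$. Hence $\dot p^{\,l}=0$, and then $\dot W^{l+1}=0$ and $\dot b^{l+1}=0$. Downward induction yields $\dot\theta=0$, so the point is regular.
\end{proof}

\section{Appendix: Remaining proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rest}}
\begin{proof}
Fix $\bar\theta\in\mathcal Z$ and put $\bar M=M(0,\bar\theta)$. Equation \eqref{eq:rest} extends holomorphically to a complex ball around $\bar\theta$, and there $\dot e=-MBe$. If the ball is small, $\bar M^{-1}M$ is close to $I$. Writing $e^{\mathsf H}$ for the conjugate transpose, we get
\[
\frac{d}{dt}\,e^{\mathsf H}\bar M^{-1}e=-2\operatorname{Re}\big(e^{\mathsf H}\bar M^{-1}MBe\big)\le-\lambda|e|^2 .
\]
So $e$ decays exponentially, and $|\dot\theta|=O(|e|)$. Solutions from a smaller ball thus stay in the larger one and converge uniformly. Their limit is a holomorphic function of the initial point, and it fixes $\mathcal Z$. By (B3), $a^*$ is strictly greedy at real points near $\bar\theta$.

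Hence $\mathcal O$ contains a neighborhood of $\mathcal Z$ on which $\Pi$ is a smooth retraction. After shrinking this neighborhood, $\Pi$ is a submersion on it. Every solution from $\mathcal O$ enters the neighborhood, and $\Pi$ is constant along solutions. As the flow maps are local diffeomorphisms, openness, locally uniform convergence and the submersion property extend to $\mathcal O$.

If $A=1$, then $\dot e=-(1-\alpha)|J|^2e$ with $|J|\ge1$. So $e$ tends to zero monotonically, and $|\dot\theta|\le|\dot e|$. Every solution therefore converges to a point of $\mathcal Z$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:track}}
\begin{proof}
Put $\psi_n=\theta_n-J_n^+e_n=T_n\vartheta_n$ and $w=|e_n|+v_n$. By Lemma~\ref{lem:transport}, $\psi_n$ and $\theta_n$ lie in a ball determined by $j$, $R$ and $\ell$. The class $\mathcal I_j$ contains finitely many architectures and a bounded set of targets. All implied constants below therefore depend only on $j$, $R$ and $\ell$, and not on $C$.

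For large $C$, condition \eqref{eq:speed} and the gap in (B3) make $a^*$ the maximizer of both $Q(x_{i+1},\cdot\,;\theta_n)$ and $Q^*(x_{i+1},\cdot)$ for $i\in I_n$. By \eqref{eq:env},
\[
\Delta_{n,i}=-(\one_{a_i}-\alpha\one_{a^*})^\top e_n+O(v_n),\qquad
\nabla_\theta Q(x_i,a_i;\theta_n)=J_n^\top\one_{a_i}+O(v_n).
\]
This gives the bound on $\Delta_n$. With $u=\gamma_n\hat H^{-1}\sum_{i\in I_n}\Delta_{n,i}\one_{a_i}$, it also gives
\begin{equation}\label{eq:p1}
\theta_{n+1}-\theta_n=J_n^\top u+O(\gamma_nw^2),\qquad u=-\gamma_nB_ne_n+O(\gamma_nv_n).
\end{equation}
The increments of $z$ and $\theta$ are $O(\gamma_nw)$, so Taylor's formula yields
\begin{equation}\label{eq:p2}
e_{n+1}-e_n=M_nu+\partial_ze(z_n,\theta_n)(z_{n+1}-z_n)+O(\gamma_nw^2).
\end{equation}
In particular $|e_{n+1}|=O(w)$, so $a^*$ is strictly greedy at time $n+1$. The eigenvalues of $M_n^{-1}$ and $M_{n+1}^{-1}$ lie between a positive constant and $1$. This proves the rest of \eqref{eq:t1}.

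Next, $\Xi_n-\Xi_{n+1}=\gamma_n(B_n-B)$ and $M_{n+1}^{-1}-M_n^{-1}=O(\gamma_nw)$. Hence
\begin{align*}
V_{n+1}-V_n&=2e_n^\top M_n^{-1}(e_{n+1}-e_n)+2\gamma_ne_n^\top(B_n-B)e_n+O(\gamma_nw^2/C)\\
&=-2\gamma_ne_n^\top Be_n+O(\gamma_n|e_n|v_n)+O(\gamma_nw^2/C),
\end{align*}
by \eqref{eq:p1} and \eqref{eq:p2}. For large $C$, Young's inequality bounds this by $-\lambda\gamma_n|e_n|^2+C\gamma_nv_n^2$. Together with $V_n\le2|e_n|^2$, this proves \eqref{eq:t2}.

Finally, $J_n^+M_n=J_n^\top$, so the terms containing $u$ cancel in
\begin{align*}
\psi_{n+1}-\psi_n&=\theta_{n+1}-\theta_n-J_n^+(e_{n+1}-e_n)-(J_{n+1}^+-J_n^+)e_{n+1}\\
&=Y(z_n,\theta_n)(z_{n+1}-z_n)+O(\gamma_nw^2)\\
&=Y(z_n,\psi_n)(z_{n+1}-z_n)+O(\gamma_nw^2).
\end{align*}
The piece $\Gamma|_{[s_n,s_{n+1}]}$ has length at most $\gamma_nv_n$. Transport along it sends $\psi_n$ to
\[
T_{n+1}\vartheta_n=\psi_n+Y(z_n,\psi_n)(z_{n+1}-z_n)+O(\gamma_n^2v_n^2).
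\]
Thus $T_{n+1}\vartheta_{n+1}-T_{n+1}\vartheta_n=O(\gamma_nw^2)$. The map $T_{n+1}^{-1}$ is a transport along a path of length at most $\ell+1$, so it is Lipschitz on bounded sets by Lemma~\ref{lem:transport}. Since $w^2=O(V_n+v_n^2)$, inequality \eqref{eq:t3} follows.
\end{proof}

\end{document}
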